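\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ECA}{\mathrm{ECA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bal}{\mathrm{Bal}}

\title{Ex-Post Clock Auction under Symmetric Affiliated Private Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For one item and symmetric affiliated private values, with no regularity assumption, we prove that the ex-post clock auction earns at least $1-e^{-\zeta}\approx 0.682156$ of the revenue of any dominant-strategy, ex-post individually rational auction, where $\zeta>0$ solves $e^\zeta=\zeta+2$. The previous guarantee for this auction in this model was $1/2$. The new constant is tight as the number of bidders grows, and i.i.d.\ values are the worst case. For values that are only conditionally i.i.d., the guarantee falls back to $1/2$.
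\end{abstract}

The ex-post clock auction of Sornwanee~\cite{sornwanee} raises a clock until one bidder remains, and then offers her the price that is optimal given the dropouts. With i.i.d.\ values it has a tight guarantee of about $0.682156$ of the optimal revenue. Under independence, however, the dropouts give the auctioneer only a lower bound on the last bidder's value. We ask what the guarantee becomes when they also carry news about that value, as in the symmetric affiliated model of Milgrom and Weber~\cite{mw}.

There are $n\ge2$ bidders, with signals $X\in(0,1)^n$. The density $f$ of $X$ is \emph{symmetric} under permutations and \emph{affiliated}:
\begin{align*}
f(v\vee v')f(v\wedge v')\ge f(v)f(v')\qquad\text{for all }v,v'.
\end{align*}
Bidder $i$ has private value $g(X_i)$, where $g:(0,1)\to[0,\infty)$ is non-decreasing and right-continuous.\footnote{The signals break ties in value. A constant $f$ gives the model of~\cite{sornwanee}, with tail quantiles $1-X_i$. For strictly increasing $g$, the auction is Ronen's lookahead auction~\cite{ronen}.} A \emph{rival profile} $\omega$ is an unordered list of $n-1$ signals. We write
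\begin{align*}
S_\omega(x):=\Prob(X_1\ge x\mid X_{-1}=\omega),\qquad R_\omega(x):=g(x)S_\omega(x).
\end{align*}
The bidder with the highest signal is the \emph{leader}, and her rival profile is the \emph{losing profile}. The auctioneer sees the losing profile and prices the leader optimally, so the expected revenue is
\begin{align*}
\ECA(f,g):=n\,\E\Big[\sup_{x\ge\max X_{-1}}R_{X_{-1}}(x)\Big].
\end{align*}
Let $\OPT(f,g)$ be the supremum of expected revenue over all auctions, possibly randomized, that are dominant-strategy incentive compatible and ex-post individually rational. With $\zeta$ the positive solution of $e^\zeta=\zeta+2$, set
\begin{align*}
\alpha:=\frac1{1-e^{-\zeta}}\approx1.465941,\qquad \kappa:=\alpha-1=\frac1{\zeta+1}.
\end{align*}

We will prove that $\OPT(f,g)\le\alpha\,\ECA(f,g)$ for every such $f$ and $g$. Thus the constant of~\cite{sornwanee} remains the exact worst case, taken over all $n$, under affiliation.\footnote{With regularity conditions added to symmetry and affiliation, the English auction with a suitable reserve is optimal~\cite{lopomo,ce,rtc}. Without them, the best guarantee that we know of for this auction is Ronen's $1/2$~\cite{ronen}. It holds under arbitrary correlation, extends to matroids~\cite{cfk}, and is tight for two independent asymmetric bidders. Better constants are known for other auctions, which may sell to a bidder who is not the highest~\cite{dfk,chlw,fgtw}. For a different objective, prior-independent regret, \cite{abb} also find that symmetric affiliated values are no worse than i.i.d.\ values.}

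The i.i.d.\ proof treats one ironed interval at a time. Here every rival profile has its own revenue function, and the ironed intervals of different profiles overlap. We instead move revenue between rival profiles by zero-sum transfers, until the desired inequality holds at each profile separately.

\section{Conditional Revenue Function}

We begin by simplifying $f$ and $g$.

\begin{lemma}\label{lem:reduce}
It suffices to prove $\OPT\le\alpha\,\ECA$ when $g$ takes finitely many values and $f$ is strictly positive.
\end{lemma}
\begin{proof}
Fix the rivals of a bidder, and let $\chi(x)$ be her winning probability at signal $x$. By the payment characterization of~\cite{myerson}, $\chi(x)\le\chi(x')$ whenever $g(x)<g(x')$, and her payment is at most
\begin{align}\label{eq:pay}
\int_0^{\chi(x)}\pi(z)\,dz,\qquad \pi(z):=\inf\{g(x'):\chi(x')\ge z\}.
\end{align}
Conversely, these payments implement every such $\chi$. The same $\chi$ is therefore implementable for $g_m:=\min(m,\lfloor mg\rfloor/m)$, and Fatou's lemma gives $\OPT(f,g)\le\liminf_m\OPT(f,g_m)$. Also $\ECA(f,g_m)\le\ECA(f,g)$.

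For bounded $g$, the payments~\eqref{eq:pay} of all bidders sum to a number in $[0,\sup g]$. Hence both revenues are continuous in $f$ for the $L^1$ norm. Map the signals increasingly onto $\mathbb R$, add small i.i.d.\ Gaussian noise, and map back. The new density is positive, symmetric and $L^1$-close to $f$. It is affiliated because products and marginals of log-supermodular functions are log-supermodular~\cite{kr}.
\end{proof}

We assume both properties until Theorem~\ref{thm:main}, and extend $g$ to $0$ and $1$ by its limits. We ignore the null set on which two signals tie or a signal is a jump point of $g$.

Write $\omega\preceq\omega'$ if, after sorting, $\omega\le\omega'$ in every coordinate. Affiliation then makes $f(x,\omega')/f(x,\omega)$ non-decreasing in $x$. The likelihood ratio order implies the hazard rate order, so
\begin{align}\label{eq:hr}
\omega\preceq\omega'\quad\Longrightarrow\quad S_{\omega'}/S_\omega\text{ is non-decreasing and at least $1$ on }[0,1).
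\end{align}
Within one signal vector, a bidder with a lower signal has a higher rival profile.

\section{Ironings}

For a rival profile $\omega$, let $y:=\max\omega$ and $Q:=S_\omega(y)$. We usually suppress the dependence on $\omega$. A primed symbol refers to $\omega'$, and a symbol with subscript $j$ refers to the rival profile $\omega_j$ of bidder $j$. We apply the two ironings of~\cite{sornwanee} to each $R_\omega$.

\subsection{Conditional Monotone Majorant}

Define
\begin{align*}
r_\omega(x):=\max_{z\ge x}\frac{R_\omega(z)}{S_\omega(x)},\qquad r:=r_\omega(y),\qquad M:=rQ.
\end{align*}
Then $\ECA=n\,\E[M]$ and $r_\omega(x)\ge g(x)$. By~\eqref{eq:hr}, $r_\omega(x)$ is non-decreasing in $\omega$. It is also non-decreasing in $x$. Indeed, for $x\le x'$, a term with $z\ge x'$ grows when $x$ is replaced by $x'$, and a term with $x\le z<x'$ is at most $g(x')$.

\subsection{Conditional Monotone Concave Majorant}

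Define
\begin{align*}
\Pi_\omega(\tau):=\max_{x\in[0,1]}(g(x)-\tau)S_\omega(x),\qquad \psi_\omega(q):=\min_{\tau\ge0}\big(\tau q+\Pi_\omega(\tau)\big).
\end{align*}
The function $\psi_\omega$ is the least non-decreasing concave majorant of the curve $\{(S_\omega(x),R_\omega(x))\}$. It is piecewise linear with $\psi_\omega(0)=0$. Its slope $\varphi_\omega(x)\ge0$ at $q=S_\omega(x)$ is the ironed virtual value, which is non-decreasing in $x$ and constant on each step of $g$. Let $W:=\psi_\omega(Q)$.

\begin{proposition}\label{prop:ub}
If $\omega\preceq\omega'$, then $\varphi_{\omega'}\le\varphi_\omega$. Consequently, $\OPT\le n\,\E[W]$.\footnote{This is an ironed form of the ordering of conditional virtual values used in the regular case~\cite{ce,rtc}.}
\end{proposition}
\begin{proof}
For $\tau\ge0$, we have $\varphi_\omega(x)\le\tau$ if and only if $(g-\tau)S_\omega$ has a maximizer above $x$. If $z$ maximizes $(g-\tau)S_\omega$, then by~\eqref{eq:hr} no point below $z$ does better than $z$ for $(g-\tau)S_{\omega'}$. This proves the first statement.

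Fix a bidder and her rivals $\omega$. In~\eqref{eq:pay}, a non-empty set $\{\chi\ge z\}$ consists of all signals of value above $\pi(z)$ and some signals of value $\pi(z)$. If its conditional probability is $q$, then
\begin{align*}
\pi(z)q\le\psi_\omega(q)=\E[\varphi_\omega\mathbf 1_{\chi\ge z}\mid\omega].
\end{align*}
Integrating over $z$ bounds her expected payment by $\E[\varphi_\omega\chi\mid\omega]$. Hence $\OPT\le\E[\max_i\varphi_{X_{-i}}(X_i)]$. The leader has the highest signal and the lowest rival profile, so she attains the maximum. Finally, $\E[\varphi_\omega(X_1)\mathbf 1_{X_1>y}\mid\omega]=W$.
\end{proof}

\subsection{Comparing Ironed Intervals}

For each rival profile, define
\begin{align*}
c:=\varphi_\omega(y),\qquad B:=\Pi_\omega(c),\qquad t:=B/c.
\end{align*}
Let $\ell$ and $h$ be the smallest and largest maximizers of $(g-c)S_\omega$, and let $L:=g(\ell)$. If $c=0$, we instead set $\ell:=0$ and $t:=\infty$. Then $\ell<y<h$, the function $\varphi_\omega$ equals $c$ on $(\ell,h)$, and
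\begin{align}\label{eq:W}
W=cQ+B,\qquad B\le B+cS_\omega(h)=R_\omega(h)\le M.
\end{align}
If $c>0$, we also have
\begin{align}\label{eq:L}
(L-c)S_\omega(\ell)=B,\qquad c+B\le L\le g(y)\le r.
\end{align}

Write $\omega\to\omega'$ if $\omega\preceq\omega'$ and at least one of $y'<h$ and $y>\ell'$ holds.

\begin{lemma}\label{lem:compare}
If $\omega\to\omega'$, then $c'\le c$, $B'\ge B$, $t'\ge t$, and
\begin{align}\label{eq:BS}
\frac{B'}{S_{\omega'}(x)}\ge\frac{B}{S_\omega(x)}\qquad\text{for all }x<h.
\end{align}
If moreover $y'<h$, then $M'\ge R_\omega(h)$.
\end{lemma}
\begin{proof}
If $y'<h$, then $c'=\varphi_{\omega'}(y')\le\varphi_\omega(y')=c$. If $y>\ell'$, then $c'=\varphi_{\omega'}(y)\le\varphi_\omega(y)=c$. In both cases $B'\ge(g(h)-c)S_{\omega'}(h)$, and~\eqref{eq:hr} gives $B'\ge B$ and~\eqref{eq:BS}. If $y'<h$, then $M'\ge R_{\omega'}(h)\ge R_\omega(h)$.
\end{proof}

\section{Transfers}

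By Proposition~\ref{prop:ub}, our goal is $\E[\alpha M-W]\ge0$. At each signal vector we will specify bounded transfers between the bidders. They are an accounting device and play no part in the auction. Define the \emph{balance}
\begin{align*}
\Bal(\omega):=\alpha M-W+\E[\text{net transfer to bidder }1\mid X_{-1}=\omega].
\end{align*}
The transfers are symmetric and sum to zero, so
\begin{align}\label{eq:zero}
\E[\Bal(X_{-1})]=\E[\alpha M-W].
\end{align}
There are two kinds. \emph{Shares} are paid to the leader, and \emph{claims} are paid by her.

\subsection{Transfers via Shares}

For $0\le t<1$, we use the abbreviations
\begin{align*}
s:=nt,\qquad o:=\frac t{1-t},\qquad\rho:=(n-1)o.
\end{align*}
For $0\le t<1/(\kappa n)$, define $b_n(t):=1/n$ and, for $k=n-1,\dots,2$,
\begin{align}\label{eq:b}
k\,b_k(t)+(n-k)\,o\,\big(\kappa-b_{k+1}(t)\big)=1.
\end{align}
If $n\ge3$, then $t<1$ on this range. If $n=2$, then simply $b_2\equiv1/2$.\footnote{Recursion~\eqref{eq:b} is a Stein equation for the binomial law, as in~\cite{ehm}. Its role is to turn an average over the i.i.d.\ worst case into an identity at each signal vector.}

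\begin{lemma}\label{lem:b}
We have $1/n\le b_k(t)\le1/k$, and $b_k(t)$ is non-increasing in both $k$ and $t$. If $n\ge3$, $t>0$, and $P_k:=\binom nkt^k(1-t)^{n-k}$, then
\begin{align}\label{eq:u}
u:=\rho\big(\kappa-b_2(t)\big)=1-\kappa+\frac{P_0-(1-\kappa s)}{P_1}.
\end{align}
\end{lemma}
\begin{proof}
Assume $n\ge3$. Since $\kappa>1/3$, backward induction in~\eqref{eq:b} shows that $b_k\le1/k$ and that $b_k$ is non-increasing in $t$. Define $\beta_n:=1/n$ and $k\beta_k=1+(n-k)o\beta_{k+1}$. Backward induction gives $\beta_k\ge\beta_{k+1}$, and substitution in~\eqref{eq:b} gives
\begin{align*}
b_k=\kappa t+(1-\kappa s)\beta_k.
\end{align*}
So $b_k$ is non-increasing in $k$. Since $(k+1)P_{k+1}=(n-k)oP_k$, we have $\beta_k=\sum_{j\ge k}P_j/(kP_k)$. In particular, $\rho\beta_2=(1-P_0-P_1)/P_1$. Together with $sP_0=(1-t)P_1$, this gives~\eqref{eq:u}.
\end{proof}

We call a rival profile
\begin{itemize}
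\item \emph{small} if $t<1/(\kappa n)$ and $b_2(t)>\kappa$;
\item \emph{medium} if $t<1/(\kappa n)$ and $b_2(t)\le\kappa$;
\item \emph{large} if $t\ge1/(\kappa n)$.
\end{itemize}
These are consecutive ranges of $t$. Set $\theta:=2\kappa<1$ for small profiles and $\theta:=1$ otherwise. A signal $x$ is \emph{active} for $\omega$ if $cS_\omega(x)\le\theta B$. Every signal above an active signal is active. By Lemma~\ref{lem:compare},
\begin{align}\label{eq:active}
\omega\to\omega',\quad x<h,\quad x\text{ active for }\omega\qquad\Longrightarrow\qquad x\text{ active for }\omega'.
\end{align}
The profile $\omega$ is \emph{high} if it is large or if $y$ is active for it. Otherwise it is \emph{low}.

Consider a signal vector with losing profile $\omega$. We call the vector \emph{pooled} if the leader's signal is below $h$. Shares are paid only at pooled vectors. Let $k$ be the number of the $n$ signals that are active for $\omega$. The following amounts, all computed from $\omega$, are paid to the leader.
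\begin{enumerate}
\item If $\omega$ is large, every bidder pays $c/n$.
\item If $\omega$ is small and $k\ge2$, every active bidder pays $c/k$.
\item If $\omega$ is medium and $k\ge2$, every active bidder pays $c\,b_k(t)$.
\item If $\omega$ is medium and $k\ge1$, every inactive bidder pays $\big(\kappa-b_{k+1}(t)\big)R_\omega(h)/(1-t)$.
\end{enumerate}
The leader's own share counts both as a payment and as a receipt. Since $R_\omega(h)\ge ct$, equation~\eqref{eq:b} shows that
\begin{align}\label{eq:receive}
\text{the leader receives at least $c$ at every pooled vector whose losing profile is high.}
\end{align}

\begin{lemma}[Cost of Shares]\label{lem:shares}
Conditional on her rival profile $\omega'$, a bidder pays at most $\kappa M'$ in shares in expectation. She pays no shares if $\omega'$ is low.
\end{lemma}
\begin{proof}
Let $\omega(x)$ be the losing profile when her signal is $x$. It is non-decreasing in $x$, and $\omega(x)\preceq\omega'$. If $(x,\omega')$ is pooled, then $y'$ lies below the point $h$ of $\omega(x)$. Therefore
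\begin{align}\label{eq:chain}
\omega(x)\to\omega'\qquad\text{and}\qquad\omega(x)\to\omega(x')\quad\text{for all }x'\ge x.
\end{align}
If she pays a share at $x$, then either $\omega(x)$ is large or $y'$ is active for $\omega(x)$. By Lemma~\ref{lem:compare} and~\eqref{eq:active}, $\omega'$ is then high. This proves the second statement.

Split the signals $x$ for which $(x,\omega')$ is pooled into the set $\mathcal A$, where $x$ is active for $\omega(x)$, and the remaining set $\mathcal I$. By~\eqref{eq:active} and~\eqref{eq:chain}, $\mathcal I$ lies below $\mathcal A$. Let $C$ be her expected payment on $\mathcal A$. In what follows, probabilities are conditional on $\omega'$, and unprimed symbols refer to $\omega=\omega(x)$.

Take $x\in\mathcal A$. By~\eqref{eq:BS}, $cS_{\omega'}(x)\le\theta B'$. At higher signals, $c$ is no larger and $t$ is no smaller. So each payment on $\mathcal A\cap[x,1)$ is at most $c/2$, $\kappa c$ or $c/n$, according as $\omega$ is small, medium or large. The expected payment on that set is at most $\kappa B'$ in each case, using $c/n\le\kappa B$ in the last. Letting $x$ approach $\inf\mathcal A$ gives $C\le\kappa B'\le\kappa M'$.

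Now take $x\in\mathcal I$ at which she pays $d>0$. It suffices to prove that
\begin{align}\label{eq:budget}
d\,\Prob(\mathcal I)+C\le\kappa M',
\end{align}
since we can then take the supremum over such $x$.

If $\omega$ is large, then $d$ and all payments on $\mathcal A$ are at most $c/n\le\kappa B\le\kappa M'$, and~\eqref{eq:budget} follows.

Otherwise $\omega$ is medium and $k\ge1$ of her rivals are active. At each $x'\in\mathcal A$, these rivals remain active and she joins them. By Lemma~\ref{lem:b}, she pays there at most $b_{k+1}(t)$ times the slope $c$ of $\omega(x')$. Repeating the estimate for $\mathcal A$ with this rate gives $C\le b_{k+1}(t)M'$.

Let $T$ solve $S_\omega(T)=t$. The leader is active at $(x,\omega')$, so $x<T<h$. By~\eqref{eq:active} and~\eqref{eq:chain}, every $x'\ge T$ is active for $\omega(x')$. Hence $\Prob(\mathcal I)\le1-S_{\omega'}(T)\le1-t$, and
\begin{align*}
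d\,\Prob(\mathcal I)\le\big(\kappa-b_{k+1}(t)\big)R_\omega(h)\le\big(\kappa-b_{k+1}(t)\big)M'.
\end{align*}
Adding the two bounds proves~\eqref{eq:budget}.
\end{proof}

\subsection{Transfers via Claims}

A low profile has $c>0$. For such a profile, define
\begin{align*}
\lambda:=\max(1,nt),\qquad D:=\big[c-(1-\kappa)L-\lambda(r-L)\big]^+.
\end{align*}
The expression in brackets is increasing in $L$. The profile is \emph{crowded} if at least two of its signals exceed $\ell$.

A bidder $j$ other than the leader makes a claim only if $\omega_j$ is low and $D_j>0$. In that case the leader pays her
\begin{enumerate}
\item $D_j/(n-1)$, if $\omega_j$ is crowded;
\item $L_j-c_j$, if $\omega_j$ is not crowded and $X_j>\ell_j$.
\end{enumerate}
There are no other claims.

\begin{lemma}[Cost of Claims]\label{lem:claims}
Let $\omega$ be the losing profile and $x$ the leader's signal.
\begin{enumerate}
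\item There are no claims if $\omega$ is high, or if $x<h$ and $x$ is active for $\omega$.
\item If $\omega$ is low, the claims total at most $\big[\kappa r-\lambda(r_\omega(x)-r)\big]^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each claimant $j$, at least two of the $n$ signals exceed $\ell_j$. So $y>\ell_j$ and $\omega\to\omega_j$, which gives $c_j\le c$ and $t_j\ge t$. Since $\max\omega_j=x$, we also have $r_j\ge r_\omega(x)\ge g(x)$. Raising $L_j$ to $r_j$ in $D_j>0$ gives $c_j>(1-\kappa)r_j$, so $r_j<2c$.

If $\omega$ is large, or if $x<h$ is active for $\omega$, then $\omega_j$ is high, a contradiction. The remaining case of the first statement has $y$ active and $x\ge h$. Then
\begin{align*}
cS_\omega(h)\le cQ\le B=(g(h)-c)S_\omega(h),
\end{align*}
so $r_j\ge g(h)\ge2c$, again a contradiction.

For the second statement, suppose there is a claimant. Put $Y:=g(y)$ and $K:=\kappa Y-\lambda(r_\omega(x)-Y)$. Raising $L_j$ to $Y$ and using $\lambda_j\ge\lambda$ gives
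\begin{align*}
0<D_j\le K-(Y-c_j).
\end{align*}
Let $i$ be the claimant with the highest signal. Then $\omega_i\to\omega_j$, and so $c_j\le c_i$, for every claimant $j$. Claims of the first type therefore total at most $K-(Y-c_i)$. Only the second highest bidder can make a claim of the second type. In that case she is $i$, and she claims at most $Y-c_i$. Since $Y\ge c_i$, the total is at most $K$ in either case. Finally, $Y\le r$ gives $K\le\kappa r-\lambda(r_\omega(x)-r)$.
\end{proof}

\section{Competitive Ratio}

The exact value of $\alpha$ enters through one inequality for the binomial law.

\begin{lemma}\label{lem:binomial}
Let $n\ge3$, $0<t\le0.365$ and $s<1/\kappa$. Then $u$ in~\eqref{eq:u} satisfies
\begin{align*}
u\ge u_0:=1-\kappa-t-\frac{\kappa-(1-\kappa)t}{\rho}.
\end{align*}
\end{lemma}
\begin{proof}
Let $w:=so=s^2/(n-s)$. By~\eqref{eq:u} and $P_1=noP_0$, the claim is equivalent to
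\begin{align*}
(1-t)^n\Big(\alpha+w+\frac{\kappa-(1-\kappa)s}{n-1}\Big)\ge1-\kappa s.
\end{align*}
The fraction is at least $-0.16w$. For $s\ge1$, this follows from $n-1\ge n-s$ and
\begin{align*}
\kappa-(1-\kappa)s\ge-\frac{(1-\kappa)^2}{4\kappa}s^2\ge-0.16s^2.
\end{align*}
For $s<1$, it follows from $(n-s)/(n-1)\le3/2$ and
\begin{align*}
\kappa-(1-\kappa)s+(1-2\kappa)s^2=(1-s)\big(\kappa-(1-2\kappa)s\big)\ge0.
\end{align*}

The power series of the logarithm gives $(1-t)(-\log(1-t)-t)\le t^2/2-t^3/6$. Hence $(1-t)^{-n}\le\exp\big(s+\frac w2(1-\frac t3)\big)$, and it suffices to prove
\begin{align}\label{eq:scalar}
(1-\kappa s)e^s\cdot\exp\Big(\frac w2\Big(1-\frac t3\Big)\Big)\le\alpha+0.84w.
\end{align}
The function $(1-\kappa s)e^s$ increases up to $s=\zeta$ and decreases afterwards. Its maximum is $\kappa e^\zeta=\alpha$.

If $s\le1.55$, then $0.285w\le0.7t$, so $(1-t/3)(1+0.285w)\le1.14$. Therefore
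\begin{align*}
\frac w2\Big(1-\frac t3\Big)\le\frac{0.57w}{1+0.285w}\le\log(1+0.57w),
\end{align*}
and~\eqref{eq:scalar} follows from $0.57\alpha<0.84$.

If $s\ge1.55$, then $(1-\kappa s)e^s\le1.31$ and $w\le1.24$. The inequality $1.31e^{w/2}\le\alpha+0.84w$ holds at $w=0$ and at $w=1.24$, and so in between by convexity.
\end{proof}

We now check that every balance is non-negative.

\begin{proposition}\label{prop:high}
If $\omega$ is high, then $\Bal(\omega)\ge0$.
\end{proposition}
\begin{proof}
By~\eqref{eq:W}, $\alpha M-W\ge\kappa M-c\,(Q-S_\omega(h))$. By~\eqref{eq:receive}, the bidder receives at least $c$ whenever her signal is in $(y,h)$, which has probability $Q-S_\omega(h)$. She pays at most $\kappa M$ in shares by Lemma~\ref{lem:shares}, and pays no claims by Lemma~\ref{lem:claims}.
\end{proof}

\begin{proposition}\label{prop:low}
If $\omega$ is low, then $\Bal(\omega)\ge0$.
\end{proposition}
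\begin{proof}
Rescale values so that $c=1$ and $B=t$. Put $\delta:=r-1$, so that $\delta\ge t$ by~\eqref{eq:L}. The bidder pays no shares. For $x>y$, let $m(x)$ be $\kappa r$ minus the claims that she pays at signal $x$. By Lemma~\ref{lem:claims},
\begin{align}\label{eq:m}
m(x)\ge\min\big(\kappa r,\lambda(r_\omega(x)-r)\big)\ge0.
\end{align}
Since $\alpha M-W=Q\delta+\kappa rQ-t$, we have
\begin{align}\label{eq:bal}
\Bal(\omega)=Q\delta-t+\E[m(X_1)\mathbf 1_{X_1>y}\mid\omega]+\E[\text{receipts}\mid\omega].
\end{align}
This is non-negative if $t=0$, so assume $t>0$.

\medskip\noindent\emph{Step 1: three easy cases.}
First, suppose that $\omega$ is not crowded and $D>0$. Her claims bring in $(L-1)(S_\omega(\ell)-Q)\ge t-Q\delta$ by~\eqref{eq:L}, and we are done. In all other cases her claims bring in exactly $(1-Q)D/(n-1)$.

Second, suppose that $\lambda(g(h)-r)<\kappa r$. Then~\eqref{eq:m} gives $m(x)\ge g(h)-r$ for $x\ge h$, so
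\begin{align*}
\Bal(\omega)\ge S_\omega(h)\big(\delta+g(h)-r\big)-t=0.
\end{align*}
In all other cases $m(x)=\kappa r$ for $x\ge h$. By Lemma~\ref{lem:claims}, we then have $m(x)=\kappa r$ for every active $x$. Since $\omega$ is low, the active signals lie above $y$ and have probability $\theta t<Q$.

Third, we now have $\Bal(\omega)/t\ge\theta(\kappa+\alpha\delta)-1$. This is non-negative if $\delta\ge0.415$, or if $\theta=1$ and $\delta\ge0.365$. We may therefore assume
\begin{align}\label{eq:range}
t\le\delta<0.415,\qquad\text{and}\qquad\delta<0.365\ \text{ if $\omega$ is medium.}
\end{align}

\medskip\noindent\emph{Step 2: reduction to one inequality.}
Write $\E[m(X_1)\mathbf 1_{X_1>y}\mid\omega]=tI$, and let $tU$ be her expected receipts from shares. The expression $Q\delta+(1-Q)D/(n-1)$ is affine in $Q\in[\theta t,1]$. It is at least $t$ at $Q=1$, and at least $t(\theta\delta+D/\rho)$ at $Q=\theta t$. By~\eqref{eq:bal}, it suffices to prove
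\begin{align*}
F:=\theta\delta+\frac D\rho+I+U\ge1.
\end{align*}
From $L\ge1+t$ and Step 1, we have
\begin{align}\label{eq:DI}
D\ge\kappa-(1-\kappa)t-\lambda(\delta-t),\qquad I\ge\theta\kappa(1+\delta).
\end{align}

For medium $\omega$ we need two more estimates. Let $a:=S_\omega(h)/t$ and $\bar a:=\min(a,1)$, so that $R_\omega(h)=t(1+a)$. Her signal is active and below $h$ with probability $t(1-\bar a)$. She is then the only active bidder at a pooled vector, and receives $u(1+a)$ in shares. Hence
\begin{align}\label{eq:U}
U\ge(1-\bar a^2)u.
\end{align}
Next, parametrize her signal by $z:=rS_\omega(x)/t$, so that $I=\int_0^{M/t}(m/r)\,dz$. The upper limit is at least $1+a$ by~\eqref{eq:W}. The integrand equals $\kappa$ if $z\le1$ or $x\ge h$. If $x<h$, then $r_\omega(x)\ge R_\omega(h)/S_\omega(x)=r(1+a)/z$. So~\eqref{eq:m} gives
\begin{align}
I&\ge\kappa+\int_1^{1+\bar a}\min\Big(\kappa,\frac{\lambda(1+\bar a-z)}2\Big)dz\nonumber\\
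&\ge\kappa+\bar a^2\int_0^1\min\Big(\kappa,\frac{\lambda v}2\Big)dv
=\kappa+\bar a^2\Big(\kappa-\frac{\kappa^2}\lambda\Big).\label{eq:I}
\end{align}

\medskip\noindent\emph{Step 3: proof that $F\ge1$.}
Since $\rho=(s-t)/(1-t)$, we have $\rho\ge s$ when $s\ge1$, and $\rho<1$ when $s<1$.

\emph{Case 1: $\rho\le0.8$.} Here $\lambda=1$ and $D\ge\kappa-\delta$. Since $2\kappa\alpha>1.25$,
\begin{align*}
F\ge2\kappa(\kappa+\alpha\delta)+1.25(\kappa-\delta)\ge2\kappa^2+1.25\kappa>1.
\end{align*}

\emph{Case 2: $\rho>0.8$ and $\omega$ is small.} By~\eqref{eq:range}, $n\ne2$. From $b_2>\kappa$, $b_3\le1/3$ and~\eqref{eq:b},
\begin{align*}
(n-2)o<\frac{1-2\kappa}{\kappa-1/3}<0.514.
\end{align*}
For $n\ge4$ this would give $\rho<0.8$. So $n=3$, $0.285<t<0.34$, $\lambda\le1.02$ and $\rho\le1.03$. By~\eqref{eq:DI},
\begin{align*}
F&\ge2\kappa(\kappa+\alpha\delta)+\frac{\kappa-(1-\kappa)t}{1.03}-(\delta-t)\\
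&\ge2\kappa^2+2\kappa\alpha t+\frac{\kappa-(1-\kappa)t}{1.03}>0.43+0.38+0.27>1.
\end{align*}

In the remaining cases $\omega$ is medium. Thus $n\ge3$, and Lemma~\ref{lem:binomial} applies. By~\eqref{eq:DI} and~\eqref{eq:U},
\begin{align}\label{eq:F}
F-1\ge(\delta-t)\Big(1-\frac\lambda\rho\Big)+I-\kappa-\bar a^2u_0.
\end{align}

\emph{Case 3: $\omega$ is medium and $s\ge1$.} Here $\lambda=s\le\rho$ and $t+1/\rho\ge1/s$. Therefore
\begin{align*}
u_0\le1-\kappa-\kappa\Big(t+\frac1\rho\Big)\le1-\kappa-\frac\kappa s\le\kappa-\frac{\kappa^2}s.
\end{align*}
The last step uses $\kappa(1-\kappa)/s\ge\kappa^2(1-\kappa)>1-2\kappa$. By~\eqref{eq:I}, the right side of~\eqref{eq:F} is non-negative.

\emph{Case 4: $\omega$ is medium and $0.8<\rho<1$.} Here $\lambda=1$, so the first term on the right of~\eqref{eq:F} is at least $-\delta/4$. Also $u_0\le1-2\kappa<0.07$. Averaging the bounds on $I$ in~\eqref{eq:DI} and~\eqref{eq:I} with weights $3/5$ and $2/5$ gives
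\begin{align*}
I\ge\kappa+\frac\delta4+0.09\,\bar a^2.
\end{align*}
The right side of~\eqref{eq:F} is again non-negative.
\end{proof}

\begin{theorem}\label{thm:main}
For every $n\ge2$, every symmetric affiliated density $f$ on $(0,1)^n$, and every non-decreasing right-continuous $g\ge0$,
\begin{align*}
\ECA(f,g)\ge(1-e^{-\zeta})\,\OPT(f,g).
\end{align*}
No larger constant holds for all $n$.
\end{theorem}
\begin{proof}
After the reduction of Lemma~\ref{lem:reduce}, Propositions~\ref{prop:ub}, \ref{prop:high} and~\ref{prop:low} and equation~\eqref{eq:zero} give
\begin{align*}
\alpha\,\ECA-\OPT\ge n\,\E[\alpha M-W]=n\,\E[\Bal(X_{-1})]\ge0.
\end{align*}

Tightness comes from the two-point example of~\cite{sornwanee}. Let $f$ be constant and $t:=\zeta/n$. Let the value be $t/\eta$ with probability $\eta$, and $1$ otherwise. As $\eta\to0$, the revenue $\ECA$ tends to $n\,\E[\max(t,Q)]=nt+(1-t)^n$. Offering the price $t/\eta$ to $n-1$ bidders in turn, and then the price $1$ to the last, earns $1+(n-1)t$ in the limit. As $n\to\infty$, the ratio of these two revenues tends to $(\zeta+e^{-\zeta})/(1+\zeta)=1-e^{-\zeta}$.
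\end{proof}

The theorem determines the worst case over all $n$. For a fixed $n$, the i.i.d.\ ratio in~\cite{sornwanee} is larger than $1-e^{-\zeta}$, and we do not decide whether affiliation preserves that larger ratio.

Symmetry cannot be dropped, because independent values are affiliated and Ronen's bound is tight for two independent bidders. Nor can affiliation be replaced by the other usual model of symmetric positive dependence.

\begin{proposition}\label{prop:mixture}
For every $n\ge2$ and $\epsilon>0$, there are conditionally i.i.d.\ signals with a density $f$, and a strictly increasing $g$, such that
\begin{align*}
\frac{\ECA(f,g)}{\OPT(f,g)}\le\frac n{2n-1}+\epsilon.
\end{align*}
\end{proposition}
\begin{proof}
Fix $\eta\in(0,1/n)$, and draw a state $Z\in(0,1)$ with density $\eta z^{\eta-1}$. Given $Z$, each signal is independently uniform on $(1/2,1)$ with probability $\eta$, and uniform on $(0,Z/2)$ otherwise. Let $g_0$ be $1$ below $1/2$ and $1/(n\eta)$ from $1/2$ on, and let $g(x):=g_0(x)+\eta x$.

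If $y<1/2$, the posterior density of $Z$ is proportional to $z^{\eta-n}$ on $(2y,1)$. Extending this density to $(2y,\infty)$ makes $Z$ stochastically larger, so
\begin{align*}
Q\le\eta+\E\Big[1-\frac{2y}Z\;\Big|\;\omega\Big]\le\eta+\frac1{n-\eta}.
\end{align*}
Under $g_0$, the high price earns at most $1/n$ at any rival profile. The low price is available only when $y<1/2$, and then earns at most $Q$. Passing to $g$ adds at most $\eta$ to the total revenue, so
\begin{align*}
\ECA(f,g)\le(n+1)\eta+\frac n{n-\eta},
\end{align*}
which tends to $1$ as $\eta\to0$. Offering $1/(n\eta)$ to $n-1$ bidders in turn, and then $1$ to the last, earns $(2n-1)/n$ in the limit.
\end{proof}

Taken over all $n$, the competitive ratio of the ex-post clock auction is therefore no better than Ronen's $1/2$ for conditionally i.i.d.\ values. For symmetric affiliated private values it is exactly
\begin{align*}
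1-e^{-\zeta}\approx0.682156.
\end{align*}

\end{document}
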